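\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{A Characterization of the Separation Between Chernoff and Convex-Order Optimality in Robust Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A three-point example of G\"ul shows that a pair of distributions can maximize every Chernoff affinity over two convex classes without being least favorable. This paper determines the classes for which this happens. On every finite alphabet, and for classes of finite type on arbitrary spaces, uniform Chernoff optimality implies least favorability against every alternative if and only if each corner of each quantization of the class is generated by transfers of mass between two cells. When the condition fails, there is an alternative with a uniformly Chernoff optimal pair and no minimax robust test at any sample size. On a finite alphabet, every polytope outside the Huber--Strassen family has an open set of such alternatives. It is also proved that optimality for all real R\'enyi orders guarantees least favorability exactly when the likelihood ratio has at most three values, and that the supremum of the gap in total variation is $\sqrt2-1$. Two conditions that restore robustness are established.
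\end{abstract}

\begin{IEEEkeywords}
Robust hypothesis testing, least favorable distributions, Chernoff functional, R\'enyi divergence, normal cone, 2-alternating capacity, quantization.
\end{IEEEkeywords}

\section{Introduction}

A robust test between two uncertainty classes $\cG_0$ and $\cG_1$ is usually the likelihood ratio test of one representative pair. For error exponents, the appropriate pair maximizes a Chernoff functional \cite{chernoff}
\[
D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu,\qquad u\in(0,1).
\]
For exact minimax optimality at every threshold, the pair must be least favorable, which amounts to minimizing all the divergences
\[
D_f(G_0,G_1)=\int f(g_1/g_0)\,g_0\,d\mu
\]
with $f$ convex and $f(1)=0$.

Least favorable pairs exist for classes defined by 2-alternating capacities \cite{hs}. This structure is also necessary if such a pair is to exist against every alternative \cite{hs,bednarski}; a parallel theorem in optimization is given in \cite{schoot}. Whenever a least favorable pair exists, its likelihood ratio can be found by maximizing $D_u$ \cite{gulfmr}. It is therefore tempting to regard a maximizer that does not depend on $u$ as least favorable.

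G\"ul \cite{gulsep} showed that this inference is invalid. His main theorem exhibits a point and a segment in the three-point simplex for which one pair maximizes all $D_u$, while a hinge divergence exceeds its minimum by about $0.011$. Thus the single-sample robustness inequalities fail. He proved that two points do not suffice, and asked for a characterization of the classes for which the inference is valid, for an infinite-dimensional example, and for the effect of quantization. Vera-Sig\"uenza and Esposito \cite{vse} subsequently showed that R\'enyi projections are least favorable under a stochastic ordering hypothesis, which holds in separated one-parameter exponential families.

The present paper replaces the example by a necessary and sufficient condition (Theorem~\ref{thm:main}). A \emph{corner} of a convex set is a point whose tangent cone contains no line. Uniform Chernoff optimality forces the optimizer into a corner of a quantization of the class. If the tangent cone there is generated by transfers of mass between two cells, the optimizer is least favorable. Every other corner produces a separation, which persists at \emph{all} sample sizes, even if mixtures are admitted as least favorable laws. The characterization covers all convex classes of positive distributions on finite alphabets. On general spaces it covers finite-dimensional classes, moment classes and smooth divergence balls. It shows, for example, that small Wasserstein balls on a finite alphabet admit a separation unless they are total variation balls, whereas Kullback--Leibler balls never do.

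The separation is then made as strong as possible. For every pair whose likelihood ratio has at least four values, it can be realized with optimality for all real orders $u$, and four is minimal. The gap in total variation can approach $\sqrt2-1$ and cannot exceed it.

Finally, two positive results are proved. Agreement of just two Chernoff orders against every alternative already forces the Huber--Strassen structure. On a finite alphabet, optimality for all real orders with a margin gives exact least favorability in all large samples. The latter is related to the large-sample dominance theorems of Aubrun and Nechita \cite{an} and Mu, Pomatto, Strack and Tamuz \cite{mpst}. Those theorems compare two fixed laws whose supports have different endpoints. Here the supports coincide, and one sample size must serve for laws arbitrarily close to the optimizer.

\section{Preliminaries}

Let $(\Omega,\mathcal A,\mu)$ be a probability space. Let $\cP$ be the set of probability measures whose densities, written in lower case, are bounded and bounded away from zero. The bounds may depend on the measure. On a finite alphabet, $\mu$ is uniform and $\cP$ is the open simplex. A \emph{class} is a nonempty convex subset of $\cP$. Functions are identified almost everywhere, their \emph{values} are the points of their essential range, and $G[h]=\int h\,dG$.

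For a pair $(P_0,P_1)\in\cG_0\times\cG_1$, put
\[
L=p_1/p_0,\qquad X=X_0=\log L,\qquad X_1=-X.
\]
The \emph{normal cone} of a class $\cG$ at $P\in\cG$ is
\[
N_{\cG}(P)=\{h\in L^\infty(\mu): G[h]\le P[h]\text{ for all }G\in\cG\}.
\]
It is a convex cone, contains all constants, and is closed under bounded pointwise limits. Write $N_j=N_{\cG_j}(P_j)$.

\subsection{Chernoff functionals and optimality of real order}

For $u\in\R$, define $f_u$ by $f_u''(x)=x^{u-2}$ and $f_u(1)=f_u'(1)=0$. Then $D_{f_u}=(D_u-1)/(u(u-1))$ for $u\ne0,1$, and the orders $0$ and $1$ give the two Kullback--Leibler divergences. Also put
\[
e_u(x)=\frac{e^{ux}-1}{u}\quad(u\neq0),\qquad e_0(x)=x.
\]
Each $e_u$ is strictly increasing.

\begin{definition}
A pair is \emph{$u$-optimal} if it minimizes $D_{f_u}$ over $\cG_0\times\cG_1$. It is \emph{uniformly Chernoff optimal} if it is $u$-optimal, that is, maximizes $D_u$, for every $u\in(0,1)$.
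\end{definition}

A pair that is optimal for all real $u$ minimizes the R\'enyi divergences of all orders in both directions. If $P_0\ne P_1$, optimality for a single order implies that the classes are disjoint. The following first-order condition is standard; see \cite{vse} for its use with $u\in(0,1)$.

\begin{lemma}\label{lem:first}
For convex $f\in C^2(0,\infty)$, the pair minimizes $D_f$ if and only if $Lf'(L)-f(L)\in N_0$ and $-f'(L)\in N_1$. In particular, it is $u$-optimal if and only if
\[
e_u(X_0)\in N_0\quad\text{and}\quad e_{1-u}(X_1)\in N_1.
\]
\end{lemma}

\begin{proof}
The functional $D_f$ is jointly convex. Boundedness permits differentiation under the integral, and the derivative at $(P_0,P_1)$ toward $(G_0,G_1)$ is
\[
(G_0-P_0)[f(L)-Lf'(L)]+(G_1-P_1)[f'(L)].
\]
The pair is a minimizer exactly when this is always nonnegative, and $G_0,G_1$ may be varied separately. Finally, $Lf_u'(L)-f_u(L)=e_u(X)$ and $-f_u'(L)=e_{1-u}(-X)$.
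\end{proof}

\subsection{Minimax robustness at a given sample size}

\begin{definition}
Let $S_j=\sum_{i=1}^n X_j(\omega_i)$. The pair is \emph{least favorable at size $n$} if
\begin{equation}\label{eq:lf}
G^n(S_j>t)\le P_j^n(S_j>t)\qquad(t\in\R,\ G\in\cG_j,\ j=0,1).
\end{equation}
It is \emph{finite-sample minimax robust} (FMR) if this holds for every $n$.
\end{definition}

Nonexistence results will be proved for a more permissive notion.

\begin{definition}
A \emph{robust test exists at size $n$} if there are mixtures $\Pi_j$ of the laws $\{G^n:G\in\cG_j\}$ such that $\Lambda_j=d\Pi_{1-j}/d\Pi_j$ satisfies $G^n(\Lambda_j>t)\le\Pi_j(\Lambda_j>t)$ for all $t$, all $G\in\cG_j$ and $j=0,1$.
\end{definition}

\subsection{Links between the two criteria}

Part (a) of the next lemma is classical \cite{hs}. Part (c) uses Le Cam's argument for affinities of convex hulls \cite{lecam}.

\begin{lemma}\label{lem:link}
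\begin{enumerate}
\item[\rm(a)] If $\one\{X_j>t\}\in N_j$ for all $t$ and $j$, the pair is FMR and minimizes every $f$-divergence.
\item[\rm(b)] If the pair is least favorable at some size, it is $u$-optimal for every real $u$. In that case, if $G\in\cG_j$ satisfies $G[e_u(X_j)]=P_j[e_u(X_j)]$ for one $u$, then $X_j$ has the same law under $G$ and $P_j$.
\item[\rm(c)] If the pair is $\frac12$-optimal and a robust test exists at size $n$, the pair is least favorable at size $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis is \eqref{eq:lf} for $n=1$, and stochastic order is preserved by convolution. The two functions in Lemma~\ref{lem:first} are nondecreasing functions of $X_0$ and $X_1$, respectively, so they lie in $N_0$ and $N_1$. A general convex $f$ is a locally uniform limit of smooth convex functions.

The other parts use a consequence of the quantile coupling: two stochastically ordered laws coincide if a strictly increasing function has the same finite mean under both.

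(b) With $y=G[e_u(X_j)]$, the mean $G^n[e_u(S_j)]$ equals $((1+uy)^n-1)/u$, or $ny$ if $u=0$. This is strictly increasing in $y$, because $1+uy>0$. Hence \eqref{eq:lf} gives $e_u(X_j)\in N_j$ for all $u$. In the case of equality, the laws of $S_j$ agree. Taking $n$th roots of moment generating functions shows that the laws of $X_j$ agree.

(c) For equivalent probability measures $A,B$ and a positive function $W$, the arithmetic--geometric mean inequality gives $A[W]+B[1/W]\ge2D_{1/2}(A,B)$, with equality only if $W^2=dB/dA$. Put
\[
\rho=D_{1/2}(P_0^n,P_1^n),\qquad \rho'=D_{1/2}(\Pi_0,\Pi_1)=\Pi_j[\Lambda_j^{1/2}].
\]
By Lemma~\ref{lem:first}, $G^n[e^{S_j/2}]\le\rho$ for $G\in\cG_j$. Therefore
\[
2\rho'\le\sum_{j}\Pi_j[e^{S_j/2}]\le2\rho\le\sum_j P_j^n[\Lambda_j^{1/2}]\le2\rho',
\]
where the last step uses the ordering of $\Lambda_j$. Equality in the third step gives $\Lambda_j=e^{S_j}$. Equality in the last shows that $\Lambda_j$ has the same law under $P_j^n$ and $\Pi_j$. This proves \eqref{eq:lf}.
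\end{proof}

\section{The geometric obstruction}

Chernoff optimality places certain exponentials of $X_j$ in $N_j$, while robustness requires the indicators of its upper level sets. This section describes the cones that contain those indicators automatically.

\subsection{Order cones}

\begin{definition}
A convex cone $N$ of bounded functions containing the constants is an \emph{order cone} if $h\in N$ implies $\one\{h>t\}\in N$ for every $t$. A \emph{transfer} is a difference $\delta_i-\delta_j$ of two unit vectors of $\R^k$.
\end{definition}

\begin{lemma}\label{lem:cone}
For a closed convex cone $N\subset\R^k$ containing the constant vectors, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $N$ is an order cone;
\item[\rm(b)] $N=\{h:h_i\le h_j\text{ for all }(i,j)\in E\}$ for some set $E$; that is, the polar of $N$ is generated by a possibly empty set of transfers;
\item[\rm(c)] $e_s(h)\in N$ for all $h\in N$ and $s\in\R$, where $e_s$ acts coordinatewise.
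\end{enumerate}
\end{lemma}

\begin{proof}
The step from (a) to (b) is Birkhoff's representation of a ring of sets \cite{birkhoff}. The sets $A$ with $\one_A\in N$ are closed under union and intersection, since these are level sets of $\one_A+\one_B$. Let $A_i$ be the smallest such set containing $i$, and let $E=\{(i,j):j\in A_i\}$. If $h\in N$, then $\{h\ge h_i\}\supset A_i$, so $h$ satisfies the inequalities. Conversely, if $h$ satisfies them, each upper level set of $h$ is a union of sets $A_i$. As $h$ is a constant plus a nonnegative combination of the indicators of these level sets, $h\in N$.

Clearly (b) implies (c). Assume (c), let $h\in N$, and choose $t'>t$ so that no coordinate of $h$ lies in $(t,t']$. For $s>0$, the vector $w_s=e^{s(h-t')}=1+se_s(h-t')$ belongs to $N$. So does $e_{-1}(w_s)=1-e^{-w_s}$, which tends to $\one\{h>t\}$ as $s\to\infty$.
\end{proof}

\subsection{Corners of quantized classes}

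A \emph{quantizer} is a measurable map $q:\Omega\to\{1,\dots,k\}$ whose cells have positive measure. Let $qG$ be the law of $q$ under $G$. For $P\in\cG$, the \emph{tangent cone} of $q\cG$ at $qP$ is the closed cone generated by $\{qG-qP:G\in\cG\}$. Its polar is
\[
N_q(P)=\{h\in\R^k:h\circ q\in N_{\cG}(P)\}.
\]

\begin{definition}
The point $qP$ is a \emph{corner} if its tangent cone contains no line, or equivalently if $N_q(P)$ has nonempty interior. The corner is \emph{ordered} if its tangent cone is generated by transfers, or equivalently if $N_q(P)$ is an order cone. A class $\cG$ satisfies the \emph{corner condition} if every corner of every $q\cG$ is ordered.
\end{definition}

Corners with $k\le2$ are always ordered. On a finite alphabet, the condition involves only the finitely many partitions of $\Omega$.

Let $\Omega$ be finite, let $\cG$ be compact, and put $v(A)=\max_{G\in\cG}G(A)$. Call $\cG$ a \emph{Huber--Strassen class} if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$ for all $A,B$, and $\cG$ consists of all probability measures dominated by $v$.

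\begin{lemma}\label{lem:hs}
A compact class on a finite alphabet is a Huber--Strassen class if and only if all its normal cones are order cones. A polytope that is not such a class has a vertex that is an unordered corner.
\end{lemma}

\begin{proof}
Put $\sigma(h)=\max_{G\in\cG}G[h]$ and $C(h)=\min h+\int_{\min h}^{\max h}v(h>t)\,dt$. It is classical \cite{lovasz} that $C$ is convex exactly when $v$ satisfies the inequality above, and that $C$ is then the support function of the set of probability measures dominated by $v$. Hence $\cG$ is a Huber--Strassen class exactly when $\sigma=C$. For $h\in N_\cG(P)$,
\[
C(h)-\sigma(h)=\int_\R\bigl(v(h>t)-P(h>t)\bigr)\,dt.
\]
The integrand is a nonnegative right-continuous step function. It vanishes identically exactly when all $\one\{h>t\}$ lie in $N_\cG(P)$. Every $h$ lies in some normal cone. For a polytope this may be taken at a vertex, and vertices are corners.
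\end{proof}

\section{The characterization}\label{sec:char}

A counterexample is first constructed from an arbitrary unordered corner. It is then shown that, for classes of finite type, every counterexample requires such a corner. The class is placed under the null hypothesis; interchanging the hypotheses replaces $u$ by $1-u$.

\subsection{Construction}\label{sec:constr}

Let $qP$ be an unordered corner of $q\cG$. By Lemma~\ref{lem:cone}, there is an $s\ne0$ for which the open set $\{h:e_s(h)\notin N_q(P)\}$ meets $N_q(P)$. Since $N_q(P)$ is the closure of its interior, the open set meets this interior as well. There are therefore a nonempty bounded open set $U\subset\R^k$ and a number $c>0$ such that every $h\in U$ satisfies
\begin{equation}\label{eq:U}
h+w\in N_q(P)\ \text{ whenever }\|w\|_\infty\le c,\qquad e_s(h)\notin N_q(P).
\end{equation}
For $h\in U$ and $\varepsilon>0$, set
\begin{equation}\label{eq:tilt}
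P_0=P,\qquad p_1=\frac{p\,e^{\varepsilon h\circ q}}{P[e^{\varepsilon h\circ q}]},\qquad \cG_0=\cG,\qquad\cG_1=\{P_1\}.
\end{equation}
Then $N_1=L^\infty(\mu)$ and $X=\varepsilon\,y\circ q$, where $y-h$ is constant and $\|y\|_\infty\le K:=2\sup_{h\in U}\|h\|_\infty$. By \eqref{eq:U}, $h$ is not constant, so $P_1\ne P_0$.

\subsection{Optimality for a prescribed family of divergences}

Call a family $\mathcal F$ of convex $C^2$ functions with $f(1)=0$ and $f''(1)>0$ \emph{admissible} if
\[
\lim_{x\to1}\ \sup_{f\in\mathcal F}\Bigl|\frac{f''(x)}{f''(1)}-1\Bigr|=0.
\]
Every finite family of such functions is admissible. So are $\{f_u:|u|\le R\}$, for any $R<\infty$, and finite unions of admissible families.

\begin{lemma}\label{lem:opt}
Let $\mathcal F$ be admissible. For all sufficiently small $\varepsilon$ and all $h\in U$, the pair \eqref{eq:tilt} is uniformly Chernoff optimal and minimizes $D_f$ for every $f\in\mathcal F$.
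\end{lemma}

\begin{proof}
Enlarge $\mathcal F$ to contain $f_u$ for $u\in(0,1)$. Put $\psi_f(x)=e^xf'(e^x)-f(e^x)$, so that $\psi_f'(x)=e^{2x}f''(e^x)$. By the mean value theorem,
\[
\Bigl\|\frac{\psi_f(\varepsilon y)-\psi_f(0)}{\varepsilon f''(1)}-y\Bigr\|_\infty
\le K\sup_{|x|\le\varepsilon K}\Bigl|\frac{e^{2x}f''(e^x)}{f''(1)}-1\Bigr|.
\]
For small $\varepsilon$, the right side is at most $c$ for all $f\in\mathcal F$. Then \eqref{eq:U} gives $\psi_f(X)\in N_0$, and Lemma~\ref{lem:first} applies.
\end{proof}

\subsection{Violation at every sample size}

\begin{lemma}\label{lem:viol}
The pair in Lemma~\ref{lem:opt} is not $(s/\varepsilon)$-optimal, and no robust test exists at any size.
\end{lemma}

\begin{proof}
One has $e_{s/\varepsilon}(X)=\varepsilon\,e_s(y)\circ q$, and $e_s(y)$ is a positive multiple of $e_s(h)$ plus a constant. By \eqref{eq:U}, $e_{s/\varepsilon}(X)\notin N_0$, which proves the first claim. By Lemma~\ref{lem:link}(b), the pair is not least favorable at any size. As it is $\frac12$-optimal, Lemma~\ref{lem:link}(c) gives the second claim.
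\end{proof}

\subsection{Chernoff optimizers lie in corners}

\begin{definition}
A class is of \emph{finite type} if it spans a finite-dimensional space, or if each of its normal cones does.
\end{definition}

Every class on a finite alphabet is of finite type. Further examples appear in Section~\ref{sec:examples}.

\begin{lemma}\label{lem:suff}
Let $\cG$ be of finite type and satisfy the corner condition. Let $P\in\cG$, and let $Y$ be a bounded function with $e^{uY}\in N_\cG(P)$ for all $u\in(0,1)$. Then $\one\{Y>t\}\in N_\cG(P)$ for all $t$.
\end{lemma}

\begin{proof}
Suppose first that $N_\cG(P)$ is finite-dimensional. By Rolle's theorem, a nontrivial combination of $m$ exponentials with distinct rates has at most $m-1$ real zeros. So if $Y$ has at least $m$ values, any $m$ of the functions $e^{uY}$ are linearly independent. It follows that $Y$ has a finite number $k$ of values. Let $q$ be the quantizer that records the value of $Y$. Then $N_q(P)$ contains a basis of $\R^k$, so $qP$ is a corner. This corner is ordered, and the level sets of $e^{Y/2}$ give the conclusion.

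Suppose now that $\cG$ is finite-dimensional. Let $I$ be a compact interval containing the values of $Y$. The signed measures $(G-P)\circ Y^{-1}$, $G\in\cG$, generate a closed cone $T$ in a finite-dimensional space of measures on $I$. Every $\nu\in T$ satisfies $\nu[e^{ux}]\le0$ for $u\in(0,1)$. Consider the continuous, strictly increasing function
\[
\phi(x)=\int_0^1e^{ux}\,du.
\]
Then $\nu[\phi]\le0$ on $T$. If equality holds, the entire function $u\mapsto\nu[e^{ux}]$ vanishes on $(0,1)$. All moments of $\nu$ then vanish, so $\nu=0$. Compactness of the unit sphere of $T$ yields a $c>0$ with $\nu[\phi]\le-2c\,|\nu|(I)$ on $T$. Consequently, for Borel functions $\psi$,
\begin{equation}\label{eq:near}
\sup_I|\psi-\phi|\le2c\quad\Longrightarrow\quad\psi(Y)\in N_\cG(P).
\end{equation}

Fix $t$. Partition $I$ into finitely many intervals on each of which $\phi$ varies by at most $c$, and none of which meets both $(-\infty,t]$ and $(t,\infty)$. Their preimages under $Y$, with null sets ignored, are the cells of a quantizer $q$. Let $h_i$ be a value of $\phi$ on the interval of cell $i$. By \eqref{eq:near}, $h+w\in N_q(P)$ whenever $\|w\|_\infty\le c$. Thus $qP$ is a corner, and hence an ordered corner. It follows that $\one\{Y>t\}=\one\{h>\phi(t)\}\circ q\in N_\cG(P)$.
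\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For a class $\cG$ of finite type, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\cG$ satisfies the corner condition;
\item[\rm(ii)] for every $P_1\in\cP$, each uniformly Chernoff optimal pair for $(\cG,\{P_1\})$ minimizes all $f$-divergences;
\item[\rm(iii)] for every $P_1\in\cP$, each such pair is FMR;
\item[\rm(iv)] for every $P_1\in\cP$ admitting such a pair, a robust test exists at some sample size.
\end{enumerate}
More precisely, the following two statements hold.
\begin{enumerate}
\item[\rm(A)] If $\cG_0$ and $\cG_1$ are of finite type and satisfy the corner condition, every uniformly Chernoff optimal pair is FMR and minimizes all $f$-divergences.
\item[\rm(B)] Let $\cG$ be any class violating the corner condition, and let $\mathcal F$ be admissible. There are $P_0\in\cG$ and $P_1\in\cP\setminus\cG$ such that $(P_0,P_1)$ is uniformly Chernoff optimal for $(\cG,\{P_1\})$ and minimizes $D_f$ for all $f\in\mathcal F$. This pair fails to minimize some $D_{f_u}$, and no robust test exists at any sample size.
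\end{enumerate}
\end{theorem}

\begin{proof}
In (A), Lemma~\ref{lem:first} gives $e^{uX_j}\in N_j$ for $u\in(0,1)$ and $j=0,1$. Apply Lemma~\ref{lem:suff} to each class, and then Lemma~\ref{lem:link}(a). Statement (B) consists of Lemmas~\ref{lem:opt} and~\ref{lem:viol}.

A singleton is of finite type and satisfies the corner condition. Hence (A) shows that (i) implies (ii)--(iv). If (i) fails, (B) shows that each of (ii)--(iv) fails.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $\cG\subset\cP$ be a polytope on a finite alphabet. If $\cG$ is a Huber--Strassen class, then {\rm(i)--(iv)} hold. Otherwise the conclusion of {\rm(B)} holds for a nonempty open set of alternatives $P_1$.
\end{corollary}

\begin{proof}
In the first case, all normal cones, and hence all $N_q(P)$, are order cones by Lemma~\ref{lem:hs}. In the second case, that lemma permits the construction with $q$ the identity. The map $h\mapsto P_1$ in \eqref{eq:tilt} is then an open map into $\cP$, so the image of $U$ is open.
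\end{proof}

\begin{corollary}\label{cor:quant}
Let $\cG$ be any class and $q$ a quantizer. Then $q\cG$ has property {\rm(ii)} exactly when it satisfies the corner condition. If $\cG$ has property {\rm(ii)}, so does $q\cG$.
\end{corollary}

\begin{proof}
The class $q\cG$ is of finite type, which gives the first claim. By (B), property (ii) for $\cG$ implies the corner condition for $\cG$. This passes to $q\cG$, since a quantization of $q\cG$ is a quantization of $\cG$.
\end{proof}

\subsection{Standard uncertainty classes}\label{sec:examples}

\emph{Segments.} On a finite alphabet, a segment admits a separation exactly when its endpoints differ in at least three coordinates, since its direction is then not a multiple of a transfer. The class in \cite{gulsep} is of this kind.

\emph{Wasserstein balls.} Let $d$ be a metric on a finite alphabet and let $G_*\in\cP$. By Kantorovich--Rubinstein duality, the 1-Wasserstein ball of small radius $r>0$ about $G_*$ is the convex hull of the points
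\[
G_{ij}=G_*+r(\delta_i-\delta_j)/d_{ij}\in\cP,\qquad i\ne j.
\]
Suppose that it is a Huber--Strassen class. Fix $i\ne j$, and take a generating point that maximizes $G(i)-G(j)$. Its normal cone is an order cone, so this point also maximizes $G(i)$ and minimizes $G(j)$. It must therefore be $G_{ij}$, and $d_{ij}=\min_{l\ne i}d_{il}$. As this holds for all $i\ne j$ and $d$ is symmetric, all nonzero distances are equal. For every other metric, Corollary~\ref{cor:poly} gives a separation on an open set of alternatives.

\emph{Moment classes.} Let $\cG=\{G\in\cP:G[\psi_l]\le b_l,\ 1\le l\le m\}$ with bounded $\psi_l$. If a bounded function $z$ is orthogonal to $1,\psi_1,\dots,\psi_m$ and $P\in\cG$, then $p\pm\varepsilon z$ are densities in the class for small $\varepsilon$. Every normal cone therefore lies in the span of these $m+1$ functions, and the class is of finite type.

\emph{Divergence balls.} Let $\cG=\{G\in\cP:D_f(G_*,G)\le r\}$, where $G_*\in\cP$, $f\in C^2$ and $r>0$. If $D_f(G_*,P)<r$, the normal cone at $P$ consists of constants. If $D_f(G_*,P)=r$, put $w=f'(p/g_*)$. Convexity gives $\int(g_*-p)w\,d\mu\le-r$. For bounded $z$ orthogonal to $1$ and $w$, and for $\eta>0$, the divergence thus has negative derivative in both directions $\pm z+\eta(g_*-p)$. These directions are feasible, and letting $\eta\to0$ gives $N_\cG(P)\subset\operatorname{span}\{1,w\}$. The class is therefore of finite type, and its corners have $k\le2$, so it admits no separation. In fact, the proof of Lemma~\ref{lem:suff} shows that the likelihood ratio of a uniformly Chernoff optimal pair has at most two values.

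\section{Minimality and size of the separation}

\subsection{The number of likelihood ratio values}

Theorem~\ref{thm:main} fixes the class and varies the pair. The next result fixes the pair and varies the classes. For a nondecreasing, nonconstant function $h$ on points $x_1<\dots<x_k$, write
\[
\bar h=\frac{h-h(x_1)}{h(x_k)-h(x_1)}.
\]
On these points,
\begin{equation}\label{eq:ends}
\lim_{u\to\infty}\bar e_u=\one\{x=x_k\},\qquad\lim_{u\to-\infty}\bar e_u=\one\{x>x_1\}.
\end{equation}

\begin{theorem}\label{thm:values}
Fix distinct $P_0,P_1\in\cP$, and let $k\in\{2,3,\dots,\infty\}$ be the number of values of $L$.
\begin{enumerate}
\item[\rm(i)] If $k=2$, optimality for one order implies FMR, for all classes $\cG_j\ni P_j$.
\item[\rm(ii)] If $k=3$, optimality for all real orders implies FMR, for all classes. However, for each $R\ge1$ there is a segment $\cG_0$ such that, with $\cG_1=\{P_1\}$, the pair is $u$-optimal for $|u|\le R$ and no robust test exists at any size.
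\item[\rm(iii)] If $k\ge4$, there is a segment $\cG_0$ such that, with $\cG_1=\{P_1\}$, the pair is $u$-optimal for every real $u$ and no robust test exists at any size.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k=2$, $\bar e_u$ is the indicator of the only nontrivial upper level set. For $k=3$, the two such indicators are the limits \eqref{eq:ends}. The positive assertions follow from Lemmas~\ref{lem:first} and~\ref{lem:link}(a), applied to the values of $X_0$ and of $X_1$.

For the negative part of (ii), let $x_1<x_2<x_3$ be the values of $X$. Put
\[
r(u)=\frac{e_u(x_3)-e_u(x_2)}{e_u(x_2)-e_u(x_1)},\qquad K=\max_{|u|\le R}r(u).
\]
Obtain $G\in\cP$ by rescaling $p_0$ on the three sets $\{X=x_i\}$ so that their masses change by $\varepsilon(K,-K-1,1)$, with $\varepsilon>0$ small. Let $\cG_0=\operatorname{conv}\{P_0,G\}$. Then $(G-P_0)[e_u(X)]$ has the sign of $r(u)-K$. It is nonpositive for $|u|\le R$ and positive for large $u$. Lemma~\ref{lem:link}(b) and (c) finish the argument.

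For (iii), choose disjoint compact intervals $I_1<\dots<I_4$ with $P_0(X\in I_i)>0$. Let $Y_1,\dots,Y_4$ be independent, with $Y_i$ distributed as $X$ under $P_0(\,\cdot\mid X\in I_i)$. Define
\[
w(y)=\frac1{P_0(X\in I_i)}\,\mathbb E\prod_{l\ne i}\frac1{y-Y_l}\quad\text{for }y\in I_i,
\]
and $w=0$ elsewhere. This function is bounded, and positive on $I_4$. For smooth $\phi$,
\[
P_0[w(X)\phi(X)]=\mathbb E\sum_{i=1}^4\frac{\phi(Y_i)}{\prod_{l\ne i}(Y_i-Y_l)}.
\]
The sum is a third divided difference, so it equals $\phi'''(\xi)/6$ at some point $\xi$. Taking $\phi=1$ shows that $g=p_0(1-\varepsilon w(X))$ defines $G\in\cP$ for small $\varepsilon>0$. Since $e_u'''(x)=u^2e^{ux}$,
\[
G[e_u(X)]\le P_0[e_u(X)]\quad\text{for all }u\in\R,
\]
with equality at $u=0$. The pair is therefore optimal for all orders when $\cG_0=\operatorname{conv}\{P_0,G\}$. But the laws of $X$ under $G$ and $P_0$ differ on $I_4$. The equality case of Lemma~\ref{lem:link}(b), followed by (c), excludes a robust test at every size.
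\end{proof}

\begin{remark}
An example of (iii) with rational entries is
\begin{equation}\label{eq:ex}
P_0=\tfrac1{27}(8,12,6,1),\quad P_1=\tfrac1{27}(1,6,12,8),\quad G=\tfrac1{54}(17,21,15,1).
\end{equation}
Here $P_0[L^u]-G[L^u]=8^{-u}(4^u-1)^3/54$, which has the sign of $u$ and zero derivative at $u=0$.
\end{remark}

\subsection{The largest possible gap}

The hinge function $f(x)=(x-1)_+$ gives the total variation distance $\TV$. The single-sample Bayes error for equal priors is $(1-\TV)/2$.

\begin{theorem}\label{thm:gap}
If a $\frac12$-optimal pair has $\TV(P_0,P_1)=\tau$, then $\TV\ge1-\sqrt{1-\tau^2}$ on $\cG_0\times\cG_1$. Conversely, for all $\tau\in(0,1)$ and $\varepsilon>0$, there are two segments on a five-point space and a pair, optimal for all real orders, with
\[
|\TV(P_0,P_1)-\tau|<\varepsilon,\qquad\min_{\cG_0\times\cG_1}\TV<1-\sqrt{1-\tau^2}+\varepsilon.
\]
Hence the supremum of $\TV(P_0,P_1)-\inf_{\cG_0\times\cG_1}\TV$ over all classes and uniformly Chernoff optimal pairs is $\sqrt2-1$.
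\end{theorem}

\begin{proof}
The first claim follows from the standard inequalities $1-D_{1/2}\le\TV\le(1-D_{1/2}^2)^{1/2}$ \cite{lecam}.

For the converse, put $\rho=\sqrt{1-\tau^2}$, and define $a,u_0>0$ by $\tanh(a/2)=\tau$ and $e^{-u_0a}=\rho$. Fix $\theta\in(0,\rho)$, and choose $b>a$ with
\[
\theta+(1-\theta)e^{-u_0b}\le\rho.
\]
On $\Omega=\{0,\pm a,\pm b\}$, define
\[
B_x=\frac{\delta_x+e^x\delta_{-x}}{1+e^x}\quad(x=0,a,b),\qquad Q=\theta\delta_0+(1-\theta)\delta_{-b}.
\]
Then $Q[e_u]\le B_a[e_u]$ for all real $u$. Indeed, for $u\ge u_0$,
\[
Q[e^{ux}]\le\rho=\frac1{\cosh(a/2)}\le\frac{\cosh((u-\frac12)a)}{\cosh(a/2)}=B_a[e^{ux}].
\]
For $u\le u_0$, the function $e_u$ is an increasing concave function of $e_{u_0}$, and $Q[e_{u_0}]\le e_{u_0}(-a)$. Jensen's inequality then gives $Q[e_u]\le e_u(-a)\le B_a[e_u]$.

With $M=(B_0+B_a+B_b)/3$ and $\eta\in(0,1)$, set
\[
P_0=(1-\eta)B_a+\eta M,\qquad G_0=(1-\eta)Q+\eta M.
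\]
Let $P_1,G_1$ be their reflections about $0$, and let $\cG_j=\operatorname{conv}\{P_j,G_j\}$. Then $X(\omega)=\omega$. By Lemma~\ref{lem:first} and symmetry, the pair is optimal for all orders. As $\eta\to0$, $\TV(P_0,P_1)\to\tau$ and $\TV(G_0,G_1)\to1-\theta$, and $\theta$ may be taken arbitrarily close to $\rho$. Finally, the maximum of $\tau-1+\sqrt{1-\tau^2}$ is $\sqrt2-1$.
\end{proof}

\section{Sufficient conditions for robustness}

\subsection{Two orders against every alternative}

The converse theorems in \cite{hs,bednarski,schoot} assume a common optimizer for all convex criteria. Two Chernoff orders are enough.

\begin{theorem}\label{thm:two}
Fix $0<u_1<u_2<1$ and a class $\cG$. Suppose that, for every $P_1\in\cP$, the functionals $D_{u_1}(\cdot,P_1)$ and $D_{u_2}(\cdot,P_1)$ have the same set of maximizers over $\cG$. Then every normal cone of $\cG$ is an order cone, and every such maximizer forms an FMR pair with $P_1$. For a compact class on a finite alphabet, the hypothesis holds if and only if $\cG$ is a Huber--Strassen class.
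\end{theorem}

\begin{proof}
Let $P\in\cG$, $N=N_\cG(P)$ and $\gamma=u_1/u_2$. Let $w$ be positive, bounded and bounded away from zero. Lemma~\ref{lem:first}, with $p_1$ proportional to $pw^{1/u_2}$, shows that $w\in N$ if and only if $w^\gamma\in N$. Such members of $N$ can thus be raised to any power $\gamma^m$, $m\in\mathbb Z$, without leaving $N$.

Let $h\in N$ and $t\in\R$. After adding a constant to both, assume $h\ge1$ and $t\ge1$. With $r=\gamma^{-m}$, the function $(h^r+t^r)^{1/r}$ lies in $N$, and it tends to $\max(h,t)$ as $m\to\infty$. Hence $(h-t)_+\in N$, and so $((h-t)_++\eta)^{\gamma^m}\in N$ for $\eta>0$. Letting $\eta\to0$ and then $m\to\infty$ gives $\one\{h>t\}\in N$.

Lemmas~\ref{lem:first} and~\ref{lem:link}(a) now give the FMR property. The last assertion follows from Lemma~\ref{lem:hs}, since by Lemma~\ref{lem:cone}(b) membership in an order cone is unchanged by strictly increasing maps.
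\end{proof}

\subsection{All orders with a margin}

Theorem~\ref{thm:values}(iii) rests on an equality at one order. A uniform margin removes the obstruction in large samples. The reason is that the influence of one observation on a threshold test is asymptotically one of the functions $e_u$.

\begin{lemma}\label{lem:limit}
Let $\mathcal R$ be a compact set of strictly positive laws on $x_1<\dots<x_k$, where $k\ge2$. For $R\in\mathcal R$, let $W_n$ be a sum of $n$ independent variables with law $R$, and put
\[
\pi_{n,t,R}(x_i)=\Pr(x_i+W_{n-1}>t).
\]
For each $c>0$ there is an $n_0$ such that every nonconstant $\pi_{n,t,R}$ with $n\ge n_0$ satisfies $\|\bar\pi_{n,t,R}-\bar e_u\|_\infty\le c$ for some $u\in\R$.
\end{lemma}

\begin{proof}
The argument combines Gibbs conditioning with the usual method for ratio limit theorems. Suppose that the claim fails along a sequence $\pi_n=\pi_{n,t_n,R_n}$. Nonconstancy gives $nx_1\le t_n<nx_k$. Pass to a subsequence with $R_n\to R\in\mathcal R$ and $t_n/n\to a$. It suffices to find a further subsequence along which $\bar\pi_n$ tends to some $\bar e_u$ or to one of the limits \eqref{eq:ends}.

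Let $T_n$ be the empirical law, or type, of the $n$ summands. By exchangeability, for every interval $I$,
\begin{equation}\label{eq:exch}
\Pr(x_i+W_{n-1}\in I)=\mathbb E\Bigl[\frac{T_n(x_i)}{R_n(x_i)}\one\{W_n\in I\}\Bigr].
\end{equation}
There are at most $(n+1)^k$ types. Since $R_n\to R>0$, each type $T$ has probability $\exp(-n\,\mathrm{KL}(T\|R)+o(n))$, uniformly in $T$ \cite[Ch.~11]{ct}. Let $m$ be the mean of $R$.

\emph{Case $a>m$.} If $a<x_k$, the unique minimizer of $\mathrm{KL}(\cdot\|R)$ among laws with mean at least $a$ is the tilted law $R^*(x)=R(x)e^{ux}/R[e^{ux}]$ with mean $a$, where $u>0$. The event $\{W_n>t_n\}$ contains types converging to $R^*$. By the type estimates, $T_n\to R^*$ in probability conditionally on this event. Then \eqref{eq:exch} gives
\[
\frac{\pi_n(x_i)}{\Pr(W_n>t_n)}\longrightarrow\frac{e^{ux_i}}{R[e^{ux}]},
\]
so $\bar\pi_n\to\bar e_u$. If $a=x_k$, the event forces $T_n\to\delta_{x_k}$, and the same identity gives $\bar\pi_n\to\one\{x=x_k\}$.

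\emph{Case $a<m$.} Apply this argument to $1-\pi_n$ and the event $\{W_n\le t_n\}$. The limit of $\bar\pi_n$ is $\bar e_u$ with $u<0$, or $\one\{x>x_1\}$.

\emph{Case $a=m$.} Translate the points so that $x_1=0$, adjusting $t_n$ accordingly. Put
\[
b_n=\Pr\bigl(t_n-W_{n-1}\in[0,x_k)\bigr),\qquad\nu_n(J)=b_n^{-1}\Pr(t_n-W_{n-1}\in J).
\]
Then $\bar\pi_n(x_i)=\nu_n([0,x_i))$. Start with types of $n-1$ summands that converge to $R$. Their sums are $t_n+o(n)$. Changing $o(n)$ summands from $0$ to $x_k$, or conversely, moves the sum into $(t_n-x_k,t_n]$, and the types still converge to $R$. Hence $b_n=e^{-o(n)}$.

The ratios $T_n(x_i)/R_n(x_i)$ are bounded. For each $\eta>0$, they lie in $[1-\eta,1+\eta]$ outside an event of exponentially small probability. Using \eqref{eq:exch} with $I=t_n-J$, for $x_i$ and for $x_1=0$, therefore gives
\begin{equation}\label{eq:shift}
\nu_n(J+x_i)=(1+o(1))\,\nu_n(J)+o(1)
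\end{equation}
for every interval $J$. Since $\nu_n([0,x_k))=1$, it follows that $\nu_n(J)$ stays bounded for each bounded $J$.

Let $\Gamma$ be the countable additive group generated by the $x_i$. Along a diagonal subsequence, $\nu_n([\alpha,\beta))$ converges for all $\alpha\le\beta$ in $\Gamma$. By \eqref{eq:shift}, the limit has the form $\ell(\beta-\alpha)$. The function $\ell$ is nonnegative and additive, hence monotone, and $\ell(x_k)=1$. For a positive integer $r$ and $p=\lfloor rx_i/x_k\rfloor$, this gives $p\le r\ell(x_i)\le p+1$. Letting $r\to\infty$ yields $\ell(x_i)=x_i/x_k$, so $\bar\pi_n\to\bar e_0$.
\end{proof}

\begin{theorem}\label{thm:large}
Let $\cG_0,\cG_1$ be compact classes on a finite alphabet, let $(P_0,P_1)$ be a pair with $P_0\ne P_1$, and let $q$ record the value of $L$. Write $\operatorname{osc}h=\max h-\min h$. Suppose that, for some $c>0$,
\begin{equation}\label{eq:margin}
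(P_j-G)[e_u(X_j)]\ge c\,\operatorname{osc}(e_u(X_j))\,\|qG-qP_j\|_1
\end{equation}
for all $u\in\R$, $G\in\cG_j$ and $j=0,1$. Then the pair is least favorable at every sufficiently large size.
\end{theorem}

\begin{proof}
Fix $j$. Apply Lemma~\ref{lem:limit} with this $c$ to the compact convex set $\mathcal R$ of laws of $X_j$ under $\cG_j$. For $n\ge n_0$, condition \eqref{eq:margin} then gives $(G-P_j)[\pi_{n,t,R}(X_j)]\le0$ for all $t$, all $R\in\mathcal R$ and all $G\in\cG_j$; constant functions satisfy this trivially.

Let $G_\lambda=(1-\lambda)P_j+\lambda G$, and let $R_\lambda\in\mathcal R$ be the law of $X_j$ under $G_\lambda$. The product rule gives
\[
\frac{d}{d\lambda}G_\lambda^n(S_j>t)=n\,(G-P_j)[\pi_{n,t,R_\lambda}(X_j)]\le0.
\]
Integration over $\lambda\in[0,1]$ proves \eqref{eq:lf}.
\end{proof}

\begin{remark}
The required sample size can be arbitrarily large, even for a fixed pair on four points. In \eqref{eq:ex}, replace $G$ by $G_\eta=G+\eta(1,0,0,-1)$ with small $\eta>0$. Then $(P_0-G_\eta)[\bar e_u(X)]\ge\eta$ for all $u$, so \eqref{eq:margin} holds for the segment. For each fixed $n$, however, one of the inequalities \eqref{eq:lf} fails at $\eta=0$, and by continuity it fails for all small $\eta$.
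\end{remark}

\section{Discussion}

\subsection{Consequences for test design}

Crossing of likelihood ratios is proposed in \cite{gulsep} as a warning sign. The corner condition refines this into an exact criterion. Divergence balls contain crossing likelihood ratios, but admit no separation because their boundaries are smooth. For polytopes outside the Huber--Strassen family, a maximizer that does not depend on $u$ is weak evidence of robustness, since a vertex can remain optimal over any prescribed bounded range of orders. By Corollary~\ref{cor:quant}, quantizing a class that admits no separation never creates one.

\subsection{Classes that are not of finite type}

Statement (A) is false without a hypothesis such as finite type. Let $\mu$ be Lebesgue measure on $[0,1]$, and let
\[
\cG=\{G\in\cP:G[e_u]\le\mu[e_u]\text{ for all }u\in(0,1)\}.
\]
Let $\mathcal K$ be the $L^1$-closure of the convex cone generated by these functions $e_u$ and the constants. Every normal cone $N_\cG(P)$ lies in $\mathcal K$. Indeed, if $h\notin\mathcal K$, the Hahn--Banach theorem gives a bounded $z$ with $\mu[zh]>0$ and $\mu[z\phi]\le0$ for all $\phi\in\mathcal K$. For small $\varepsilon>0$, the density $p+\varepsilon z$ belongs to the class, so $h\notin N_\cG(P)$.

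Members of $\mathcal K$ are $L^1$-limits of convex functions. They have convex, and hence continuous, versions on $(0,1)$. Thus each $N_q(P)$ consists of constants, and the corner condition holds. Nevertheless, for $p_1(x)=e^x/(e-1)$, the pair $(\mu,P_1)$ is uniformly Chernoff optimal for $(\cG,\{P_1\})$ by Lemma~\ref{lem:first}. The strictly concave function $e_{-1}(X)$ is not in $\mathcal K$, so by Lemma~\ref{lem:link} no robust test exists at any size. This is an infinite-dimensional counterexample of the kind requested in \cite{gulsep}.

\subsection{Scope of the characterization}

The problem in \cite{gulsep} is phrased for a set of likelihood ratios, which encodes both a class and an opposing distribution. Theorem~\ref{thm:main} gives the exact condition on the class alone, and Theorem~\ref{thm:values} gives the exact condition on the pair alone. For classes that are not of finite type, the corner condition is necessary but not sufficient, and a geometric characterization remains open. Vanishing or unbounded likelihood ratios are not treated here.

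\section{Conclusion}

For classes of finite type, Chernoff and convex-order optimality separate exactly when some quantization has a corner that is not generated by transfers. The separation can then be made to hold at every sample size, and on finite alphabets it occurs for every polytope outside the Huber--Strassen family. Requiring optimality for all real orders neither removes it, once the likelihood ratio has four values, nor reduces its worst-case size in total variation. Robustness is restored by agreement of two orders against all alternatives and, for large samples on finite alphabets, by optimality for all orders with a margin.

\end{document}
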